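# A Short Proof for the Cardinality Joint Replenishment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the cardinality joint replenishment problem, known demands for several item types must be met on time over a finite horizon. The cost of an order is a nondecreasing, concave function of the number of item types in it, and this function is the same in every period. Holding costs are nonnegative and do not decrease when a demand is ordered earlier. Cheung, Elmachtoub, Levi, and Shmoys gave a 5-approximation algorithm for this problem.

We give a short proof of their theorem, under the same assumptions and with the ratio improved to three. A compact linear program assigns a time window to each demand. The algorithm then closes periods one at a time, smallest order first, and commits a demand when only one period of its window remains open. The only outside result used is that linear programs can be solved in polynomial time.

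**Keywords** Inventory Management · Approximation Algorithm · Joint Replenishment Problem · LP Rounding

## 1 Introduction

The trade-off between setup costs and holding costs has been central to deterministic inventory theory since Wagner and Whitin (1958). Frequent orders keep inventory low but incur many setups, while rare orders do the opposite. In a *joint replenishment problem (JRP)*, item types ordered in the same period share a setup cost, so their schedules must be coordinated.

Cheung et al. (2016) studied the JRP with non-stationary demand and submodular setup costs. The result they call their main theorem (Theorem 4 of their manuscript) concerns the *cardinality JRP*, in which ordering $k$ item types costs $g(k)$ for a nondecreasing, concave function $g$. It states that this problem has a 5-approximation algorithm.

Their proof starts from a linear program with exponentially many constraints and shows that some optimal solution has a permutation structure. For each item type, it cuts a continuous time axis into disjoint intervals of fractional weight one half. It then labels these intervals in a sequence of rounds and moves the resulting orders back to integer times. The setup cost is bounded by a rearrangement inequality, and the holding cost by complementary slackness.

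In this paper, we obtain a deterministic 3-approximation algorithm for the same model without any of these steps. Each demand receives one window of periods, and the windows may overlap arbitrarily. The algorithm has two rules. If a demand that is still waiting has just one open period in its window, its item type joins the order in that period. If there is no such demand, an open period with the smallest order is closed.

The analysis rests on one observation. Among the windows that trigger the first rule, each period lies in at most two that belong to the same item type, and in at most two that fill the same position of an order. Our linear program has, in each period, one cost variable per item type and one per position. The bound on the setup cost therefore follows by adding up its constraints.

### 1.1 Literature Review

The classical additive JRP is NP-hard (Arkin et al. (1989)). Levi et al. (2006) gave a 2-approximation algorithm for it, and Bienkowski et al. (2014) reached a ratio of 1.791. For general monotone submodular setup costs with $N$ item types and $T$ periods, Bosman and Olver (2020) achieve $O(\log\log\min(N,T))$. Levi et al. (2026) obtain a ratio of $8m+1$ for a class of costs that depend on the total weights ordered from $m$ categories. Their class includes cardinality costs at $m=1$, where the ratio is nine, and their proof uses disjoint intervals, water-filling, and dynamic programming. If there are no holding costs and each item type must be ordered in a single given window, the cardinality problem is solved exactly by the dynamic program of Gijswijt et al. (2007).

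The closest work is Cheung et al. (2016), and we keep two of its ideas. One is to label the $k$th item type of an order with $k$ and charge it $g(k)-g(k-1)$. The other is to show that any time lies in at most two intervals with the same label (their Lemma 11). Our closing rule yields this bound for labels and for item types at once, which is why disjoint intervals are no longer needed.

The other ingredients also have precedents. Replacing holding costs by windows is the filtering technique of Lin and Vitter (1992) and Shmoys et al. (1997), which Nagarajan and Shi (2016) applied to the submodular JRP. Our relaxation adapts the linearization of ordered weighted sums through the dual of the assignment problem (see Chassein and Goerigk (2015)). Closing the smallest order first is similar in spirit to the smallest-last ordering of Matula and Beck (1983). We prove every property that we use.

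Section 2 contains the model, the relaxation, the algorithm, and the analysis. Section 3 concludes.

## 2 Cardinality Joint Replenishment Problem

### 2.1 Model

There are item types $1,\dots,N$, periods $1,\dots,T$, and a set $\mathcal D$ of demand points $(i,t)$, each consisting of an item type $i$ and a due date $t$. A solution chooses an order $S_s\subseteq\{1,\dots,N\}$ for each period $s$, and serves each $(i,t)\in\mathcal D$ from a period $s\le t$ with $i\in S_s$. Serving $(i,t)$ from $s$ incurs a holding cost $H^i_{st}\ge 0$, which is nonincreasing in $s$. The order $S_s$ incurs a setup cost $g(|S_s|)$, where $g$ is nondecreasing and concave with $g(0)=0$. The objective is to minimize the sum of all setup and holding costs.

We write $w_k=g(k)-g(k-1)$ for the marginal cost of the $k$th item type in an order. Thus $w_1\ge\dots\ge w_N\ge 0$ and $g(n)=w_1+\dots+w_n$.

### 2.2 Linear Programming Relaxation

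The variable $x^i_{st}$ is the fraction of demand $(i,t)$ served from period $s$. The setup cost of period $s$ is divided into a share $u^i_s$ for each item type $i$ and a share $v^k_s$ for each position $k$.

$$
\begin{aligned}
\text{minimize}\quad & \sum_{s=1}^T\Big(\sum_{i=1}^N u^i_s+\sum_{k=1}^N v^k_s\Big)+\sum_{(i,t)\in\mathcal D}\sum_{s=1}^t H^i_{st}x^i_{st} && && \text{(P)}\\
\text{subject to}\quad & \sum_{s=1}^t x^i_{st}=1, && (i,t)\in\mathcal D && (1)\\
& w_k\,x^i_{st}\le u^i_s+v^k_s, && (i,t)\in\mathcal D,\ s=1,\dots,t,\ k=1,\dots,N && (2)\\
& x,u,v\ge 0.
\end{aligned}
$$

This program has $O(NT^2)$ variables and $O(N^2T^2)$ constraints.

**Lemma 1** *The optimal value of (P) is at most the optimal cost of the cardinality JRP.*

*Proof* Take any solution of the cardinality JRP, and let $x^i_{st}\in\{0,1\}$ indicate whether it serves $(i,t)$ from $s$. Then (1) holds, and the second term of the objective is the holding cost. In a period with an empty order, set all shares to zero. In a period $s$ with $|S_s|=n\ge1$, set

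$$u^i_s=w_n\ \text{ for } i\in S_s,\qquad u^i_s=0\ \text{ for } i\notin S_s,\qquad v^k_s=\max(w_k-w_n,\,0).$$

If $x^i_{st}=1$, then $i\in S_s$ and so $u^i_s+v^k_s\ge w_k$. Hence (2) holds. Since $w$ is nonincreasing, the shares of period $s$ sum to $nw_n+\sum_{k=1}^n(w_k-w_n)=g(n)$, which is its setup cost. □

### 2.3 Algorithm

From now on, $(x,u,v)$ is an optimal solution to (P). The *window* of a demand $(i,t)$ is the interval $W_{it}=\{r,\dots,t\}$, where $r\le t$ is the latest period for which

$$\sum_{s=r}^t x^i_{st}\ge \frac23. \tag{3}$$

Such a period exists by (1).

The algorithm starts with empty orders and only adds to them. A demand $(i,t)$ is *pending* while no order in $W_{it}$ contains $i$. Each period is either *open* or *closed*, and the order of a closed period never changes again. Ties are broken arbitrarily.

**Algorithm 1:** Closing Algorithm for the cardinality JRP

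1. Solve (P) and compute the windows. Make every period $s$ open, with $S_s=\emptyset$.
2. While some demand is pending:
   - If the window of some pending demand $(i,t)$ contains exactly one open period $s$, **insert** $i$ into $S_s$.
   - Otherwise, **close** an open period $s$ for which $|S_s|$ is smallest.
3. Serve each demand $(i,t)$ from a period in $W_{it}$ whose order contains $i$.

For example, suppose that item types 1, 2, 3 have one demand each, with windows $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. If period 1 is closed first, item type 1 is inserted into $S_2$. Periods 3 and 4 now have the smallest orders. Closing period 3 forces item type 2 into $S_2$ and item type 3 into $S_4$, and no demand remains pending.

### 2.4 Analysis

We first check feasibility and bound the holding cost.

**Lemma 2** *Algorithm 1 returns a feasible solution in polynomial time.*

*Proof* The window of every pending demand always contains an open period. This holds at the start, and it is preserved because a period is closed only when every such window contains at least two. So each iteration of Step 2 can be carried out. Each iteration closes a period or reduces the number of pending demands, so there are at most $T+|\mathcal D|$ of them. Afterwards no demand is pending, and Step 3 is possible. □

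**Lemma 3** *The total holding cost is at most $3\sum_{(i,t)\in\mathcal D}\sum_{s=1}^t H^i_{st}x^i_{st}$.*

*Proof* Let $W_{it}=\{r,\dots,t\}$. The choice of $r$ gives $\sum_{s=r+1}^t x^i_{st}<2/3$, so $\sum_{s=1}^r x^i_{st}>1/3$ by (1). Since $H^i_{st}$ is nonnegative and nonincreasing in $s$, the holding cost paid by $(i,t)$ is at most

$$H^i_{rt}\le 3\sum_{s=1}^r H^i_{rt}x^i_{st}\le 3\sum_{s=1}^t H^i_{st}x^i_{st}.$$

Summing over $\mathcal D$ proves the lemma. □

We now turn to the setup cost. For an insertion $e$ made in Step 2, let $(i_e,t_e)$ be the demand that triggered it, $W_e$ the window of that demand, and $s_e\in W_e$ the period used. The *label* $k_e$ is the size of $S_{s_e}$ just after the insertion. An order of final size $n$ is built by $n$ insertions with labels $1,\dots,n$, so the total setup cost is exactly $\sum_e w_{k_e}$.

**Lemma 4** *Fix a period $\tau$. Among the insertions $e$ with $\tau\in W_e$, at most two have any given item type, and at most two have any given label.*

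*Proof* We claim that distinct insertions $e,f$ with $s_f\in W_e$ differ in both item type and label. If $s_f=s_e$, they put different item types into different positions of one order. Otherwise, $s_f$ was closed before $e$, because $s_e$ is the only open period of $W_e$ when $e$ occurs. In particular, $f$ precedes $e$. The demand of $e$ was still pending when $S_{s_f}$ already contained $i_f$, so $i_e\ne i_f$. Moreover, $s_e$ was open at the moment $s_f$ was closed. With sizes measured at that moment, the closing rule gives

$$k_f\le |S_{s_f}|\le |S_{s_e}|<k_e.$$

This proves the claim.

Now take any three insertions whose windows contain $\tau$. Two of them use periods that are both at most $\tau$ or both at least $\tau$. Name these $e$ and $f$ so that $s_f$ lies between $s_e$ and $\tau$, endpoints included. The interval $W_e$ contains $s_e$ and $\tau$, and therefore contains $s_f$. By the claim, the three insertions cannot all have the same item type or all have the same label. □

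**Lemma 5** *The total setup cost is at most $3\sum_{s=1}^T\big(\sum_{i=1}^N u^i_s+\sum_{k=1}^N v^k_s\big)$.*

*Proof* By (3) and then (2), each insertion $e$ satisfies

$$\frac23\,w_{k_e}\le\sum_{\tau\in W_e}w_{k_e}\,x^{i_e}_{\tau t_e}\le\sum_{\tau\in W_e}\big(u^{i_e}_\tau+v^{k_e}_\tau\big).$$

Add these inequalities over all insertions. By Lemma 4, each variable $u^i_\tau$ and each variable $v^k_\tau$ appears at most twice on the right. These variables are nonnegative, so

$$\frac23\sum_e w_{k_e}\le 2\sum_{\tau=1}^T\Big(\sum_{i=1}^N u^i_\tau+\sum_{k=1}^N v^k_\tau\Big).\qquad\square$$

By Lemmas 3 and 5, the solution costs at most three times the optimal value of (P). Together with Lemmas 1 and 2, this proves the following theorem.

**Theorem 1** *For the cardinality JRP as defined in Section 2.1, Algorithm 1 is a deterministic, polynomial-time 3-approximation algorithm. In particular, this problem has a 5-approximation algorithm.*

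## 3 Conclusion

The approximation theorem of Cheung et al. (2016) for the cardinality JRP follows, with ratio three, from a compact linear program and the rule of closing the smallest order first. The proof also bounds the gap between (P) and the optimal cost by a factor of three, and we do not claim that this factor is tight. The argument relies on marginal setup costs depending only on the size of an order, so it does not settle whether the general submodular JRP has a constant factor approximation algorithm.
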